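\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ep}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\bF}{\overline F}
\newcommand{\bG}{\overline G}
\newcommand{\bH}{\overline H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\dimP}{\dim_{\mathrm P}}
\newcommand{\dimB}{\overline{\dim}_{\mathrm B}}

\title{\textbf{Sharp Adaptive Tail Index Estimation\\ under Random Censoring: The Exact Price of Tuning}}
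\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with exact constants, how well the extreme-value index can be estimated when the second-order parameter is unknown. The variable of interest is continuous and has a Pareto tail up to a power remainder, bounded either on the survival scale or on the hazard scale. Censoring is independent and continuous, with a regularly varying tail. Every limiting uncensored proportion $0<p\le1$ is allowed, so complete data are included. For each of the two scales, an explicit estimator with no tuning parameter attains the smallest possible constant in the adaptive rate in probability, which involves $\log\log n$. When the censoring tail is of exact power order, the constant can be lowered on exceptional sets of second-order parameters, and packing dimension determines exactly by how much. We also find the exact adaptive constants for the mean squared error, where $\log n$ replaces $\log\log n$, and for quantiles with exceedance probability at most $1/n$.
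\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 62G32; 62C20; 62N02.

\section{Introduction}\label{sec1}

Let $X$ and $C$ be independent positive random variables with continuous distribution functions $F$ and $G$. We observe $n$ independent copies of
\[
Z=\min(X,C),\qquad \delta=\ind_{\{X\le C\}}.
\]
A bar denotes a survival function, so that $Z$ has tail $\bH=\bF\,\bG$. Throughout, $\bF$ and $\bG$ are regularly varying with indices $-1/\gamma_1$ and $-1/\gamma_2$, where $0<\gamma_1<\infty$ and $0<\gamma_2\le\infty$. The value $C=\infty$ is permitted, and $\bG\equiv1$ gives complete data. Put
\[
\frac1\gamma=\frac1{\gamma_1}+\frac1{\gamma_2},\qquad p=\frac{\gamma}{\gamma_1}\in(0,1].
\]
Then $p$ is the limiting proportion of uncensored values among the largest observations.

\citet{NGM26} estimate $\gamma_1$ for every $0<p<1$ by a Nelson--Aalen integral that depends on a threshold rank $k$, a power $\beta$ and a truncation index. They leave the joint tuning of these quantities as an open problem. The underlying question is how accurate any estimator can be when it must choose its threshold and its weights from the data. We answer this question over two standard classes of tails, by proving upper and lower bounds with the same constant. To our knowledge, the constants are new even for complete data.

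\subsection{Scope of the tail assumptions}

For $\theta=(\gamma_1,c,L)\in(0,\infty)^3$ and $r>0$, put $\rho=r/\gamma$ and write
\begin{equation}\label{model}
\bF(x)=c\,x^{-1/\gamma_1}\exp\{-\Phi(\log x)\}.
\end{equation}
Fix a compact set $\Theta\subset(0,\infty)^3$ with nonempty interior, and a number $u_0$ such that $ce^{-u_0/\gamma_1}\le1$ on $\Theta$. We consider the following classes of continuous distribution functions:
\begin{align*}
\cF_S(r,\theta)&=\{F:\ |\Phi(u)|\le Le^{-\rho u}\text{ for }u\ge u_0\},\\
\cF_V(r,\theta)&=\{F\in\cF_S(r,\theta):\ |\Phi(u)-\Phi(v)|\le L(e^{-\rho u}-e^{-\rho v})\text{ for }v\ge u\ge u_0\}.
\end{align*}
The first is the survival-scale class of \citet{CK15}, in logarithmic form. It requires no density. The second says that $|\Phi'(u)|\le\rho Le^{-\rho u}$, which is a von Mises condition on the hazard rate of the kind used by \citet{BT15}. The symbol $\cF$ stands for either class, and every result holds for both.

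In the notation of \citet{NGM26}, $r=p|\tau_1|$. Their second-order condition places $F$ in a class $\cF_S$ whenever $\tau_1<0$ and the auxiliary function is $O(x^{\tau_1/\gamma_1})$. Our classes bound the remainder but do not prescribe its shape. The law $G$ is fixed and is subject to no second-order condition. Our estimators do not use $G$, $r$, $\Theta$ or $u_0$. The case $\tau_1=0$ and bounded censoring are not covered.

\subsection{Earlier work on the choice of the threshold}

For complete data and known $r$, the optimal rate is $n^{-r/(2r+1)}$ \citep{HW84}, and \citet{D01} obtained asymptotic minimax risk bounds. If the remainder has a regularly varying leading term, the optimal threshold can be estimated \citep{DK98}. Without such a term, \citet{GS08} adapt to $r$ up to a logarithmic factor. \citet{CK15} and \citet{BT15} proved that the adaptive rate in probability is $(\log\log n/n)^{r/(2r+1)}$, with upper and lower constants that do not match. The latter paper also explains why a Lepski rule for the Hill estimator needs a critical value of at least $\sqrt{2\log\log n}$. See \citet{BD26} for a recent account of threshold selection. Under censoring, the basic estimator is that of \citet{EFG08}, and selection rules have been proposed by \citet{BAB21} and \citet{BO24}.

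Several of our tools come from the Gaussian white noise model. The duality between a kernel and a least favourable perturbation is that of optimal recovery \citep{Do94}. The comparison of estimators across scales goes back to \citet{L90}, and the use of confidence intervals for this purpose to \citet{GN97}. Sharp adaptation with kernels that change with the scale is due to \citet{LS97} and \citet{T98}. They work with moment losses, for which the price is $\log n$; see also \citet{BL96}. Theorem~\ref{th:mse} is the analogue of their results for censored tails. We know of no counterpart of Theorem~\ref{th:dim} in either literature.

\subsection{A self-tuning tail-index estimator}

\subsubsection{The kernels}
For the class $\cF_V$ we use the kernel
\begin{equation}\label{gV}
g_r(s)=(1-s^r)_+
\end{equation}
of \citet{CDM85}. For the class $\cF_S$ we use
\begin{equation}\label{gS}
g_r(s)=\begin{cases}1+s^r,&0\le s\le s_0,\\ \kappa/s,&s_0\le s\le s_1,\\ (1-s^r)_+,&s\ge s_1,\end{cases}
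\end{equation}
where $(\kappa,s_0,s_1)$ is the unique positive solution of
\begin{equation}\label{knots}
\kappa=s_0(1+s_0^r)=s_1(1-s_1^r),\qquad
\log\frac{s_1}{s_0}=\frac{r+1}{r}(s_0^r+s_1^r),\qquad s_1^r>\frac1{1+r}
\end{equation}
(see Lemma~\ref{lem:kernel}). In both cases put
\[
\mu_r=\int_0^1g_r(s)\,ds,\qquad I_r=\int_0^1g_r(s)^2\,ds.
\]
For \eqref{gV}, $I_r=2r^2/\{(r+1)(2r+1)\}$.

\subsubsection{The estimator}
Let $z_1>\dots>z_n$ be the logarithms of the observations in decreasing order, and let $\delta_{[i]}$ be the indicator attached to $z_i$. Put $\ell_n=\log\log n$ and
\[
\cK_n=\{\lceil e^{j/\ell_n}\rceil:j\ge1\}\cap[n^{1/\ell_n},n/2].
\]
This grid has at most $\ell_n\log n$ points. At the rank $k\in\cK_n$ we use the kernel $g=g_{r(k)}$ with exponent
\begin{equation}\label{rk}
r(k)=\frac{\log k}{2\log(n/k)},
\end{equation}
and compute
\[
N_k=\sum_{i=1}^kg(i/k)\delta_{[i]},\qquad
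V_k=\sum_{i=1}^kg(i/k)^2\delta_{[i]},\qquad
T_k=\sum_{i=1}^kg(i/k)\,i\,(z_i-z_{i+1}).
\]
With a constant kernel, $T_k/N_k$ would be the estimator of \citet{EFG08}. Given critical values $\lambda_k>0$, form the following intervals for $1/\gamma_1$:
\begin{equation}\label{Jk}
J_k=\left[\frac{N_k-\lambda_k\sqrt{V_k}}{T_k},\ \frac{N_k+\lambda_k\sqrt{V_k}}{T_k}\right].
\end{equation}
Start from the number $1$ and run through $\cK_n$ from the largest $k$ to the smallest. At each step, replace the current number by the nearest point of $J_k$. At the end, move to the nearest point of $[1/\log n,\log n]$ and take the reciprocal. We denote the result by
\begin{equation}\label{crit}
\widehat\gamma_n\quad\text{if }\lambda_k^2=2\ell_n+8\log\ell_n,
\qquad\qquad
\widehat\gamma_n^{\,\mathrm{ms}}\quad\text{if }\lambda_k^2=2\log(n/k).
\end{equation}

\subsection{Why no second-order parameter has to be estimated}

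The rank $k$ balances a bias of order $(k/n)^r$ against a noise of order $k^{-1/2}$ only when $r$ is close to $r(k)$. Each rank therefore needs to carry the optimal kernel for just one value of $r$, and \eqref{rk} supplies it.

To describe the balance precisely, put
\[
A(t)=\gamma_1\rho L\,t^{-\rho},\qquad \bH_\theta(t)=c\,t^{-1/\gamma_1}\bG(t).
\]
For $\xi>0$, let $t_n(\xi)$ be the unique solution of
\begin{equation}\label{balance}
n\,p\,I_r\,\bH_\theta(t)A(t)^2=\xi,
\qquad\text{and put}\qquad
\psi_n(\xi)=\psi_n(\xi;r,\theta)=A(t_n(\xi)).
\end{equation}
A relative change of size $\psi_n(\xi)$ in $\gamma_1$ can be made within the class at a Kullback--Leibler cost of about $\xi/2$. If $\bG(x)\sim c_2x^{-1/\gamma_2}$, then, for $1\le\xi=O(\log n)$,
\begin{equation}\label{explicit}
\psi_n(\xi)\sim\left(\frac{rL}{p}\right)^{1/(2r+1)}
\left(\frac{\xi}{p\,c\,c_2\,I_r\,n}\right)^{r/(2r+1)}.
\end{equation}
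In general, the left side of \eqref{balance} is a power of $t$ times $\bG(t)$, and is regularly varying with index $-(2r+1)/\gamma$. Hence, for fixed $d>0$ and $1\le\xi=O(\log n)$, uniformly for $(r,\theta)$ in compact sets,
\begin{equation}\label{scales}
\begin{gathered}
\psi_n(d\xi)\sim d^{\,r/(2r+1)}\psi_n(\xi),\qquad
\log t_n(\xi)\sim\frac{\gamma\log n}{2r+1},\\
\psi_n(\xi)=n^{-r/(2r+1)+o(1)},\qquad
n\bH_\theta(t_n(\xi))=n^{2r/(2r+1)+o(1)}.
\end{gathered}
\end{equation}
Finding the exact constant thus amounts to finding the correct $\xi$ up to a factor $1+o(1)$.

Section~\ref{sec2} does this for the tail index and Section~\ref{sec3} for extreme quantiles. Section~\ref{sec4} concludes. The proofs are in Appendix~\ref{app:proofs}, and the auxiliary results in Appendix~\ref{app:aux}.

\section{Sharp adaptive theory for the tail index}\label{sec2}

The assumptions of Section~\ref{sec1} remain in force. For an estimator $\widetilde\gamma_n$ and $d>0$, define
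\[
R_n(\widetilde\gamma_n;r,d)=\sup_{\theta\in\Theta}\ \sup_{F\in\cF(r,\theta)}
\Pp_F\left(\left|\frac{\widetilde\gamma_n}{\gamma_1}-1\right|>\psi_n(2d\ell_n;r,\theta)\right).
\]
In all lower bounds, the competing estimators may depend on $G$ and $\Theta$. The letter $\cR$ denotes an arbitrary compact subinterval of $(0,\infty)$ of positive length.

\begin{theorem}[Upper bound]\label{th:up}
For every $d>1$,
\[
\sup_{r\in\cR}R_n(\widehat\gamma_n;r,d)\longrightarrow0.
\]
\end{theorem}

\begin{theorem}[Matching lower bound]\label{th:low}
Let $(\widetilde\gamma_n)$ be any sequence of estimators.
\begin{enumerate}
\item[(i)] For every $d<1$, $\ \sup_{r\in\cR}R_n(\widetilde\gamma_n;r,d)\to1$.
\item[(ii)] There are $r\in\cR$, $\theta\in\Theta$ and $F\in\cF(r,\theta)$, none of them depending on $n$, such that for every $d<1$,
\[
\limsup_{n\to\infty}\Pp_F\bigl(|\widetilde\gamma_n/\gamma_1-1|>\psi_n(2d\ell_n;r,\theta)\bigr)=1.
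\]
\end{enumerate}
\end{theorem}

By \eqref{scales}, the best adaptive relative error is therefore $\{1+o(1)\}\psi_n(2\log\log n)$. The minimax probability of exceeding a multiple of this quantity jumps from one to zero as the multiple crosses one. Knowing that $r$ lies in a short interval gives no gain. By part (ii), the price is also paid when the distribution is held fixed as $n$ grows. Nothing special happens at $p=1/2$.

An estimator may still do better at particular values of $r$. The next theorem describes all such improvements of the constant. Let $\mathcal N(E,\varepsilon)$ be the least number of intervals of length $\varepsilon$ needed to cover a bounded set $E$. The upper box dimension and the packing dimension are
\[
\dimB E=\limsup_{\varepsilon\downarrow0}\frac{\log\mathcal N(E,\varepsilon)}{\log(1/\varepsilon)},\qquad
\dimP E=\inf\Bigl\{\sup_m\dimB E_m:\ E\subset\bigcup_{m\ge1}E_m\Bigr\},
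\]
where the sets $E_m$ are bounded \citep[Chapter 3]{F03}. Call a function $\pi:(0,\infty)\to[0,\infty)$ an \emph{attainable price} if a single sequence of estimators satisfies
\[
R_n(\widetilde\gamma_n;r,d)\longrightarrow0\qquad\text{for all }r>0\text{ and all }d>\pi(r).
\]
Theorem~\ref{th:up} shows that $\pi\equiv1$ is attainable.

\begin{theorem}[All attainable prices]\label{th:dim}
\leavevmode
\begin{enumerate}
\item[(i)] For every sequence of estimators and every $d>0$,
\[
\dimP\Bigl\{r>0:\ \limsup_{n\to\infty}R_n(\widetilde\gamma_n;r,d)<1\Bigr\}\le d.
\]
\item[(ii)] Suppose that $x^{1/\gamma_2}\bG(x)$ is bounded away from zero and infinity for $x\ge1$, as it is for complete data. Then $\pi$ is attainable if and only if
\begin{equation}\label{dimcond}
\dimP\{r:\pi(r)\le s\}\le s\qquad\text{for every }s\ge0.
\end{equation}
Every attainable price is attained by the procedure of Section~\ref{sec1} with suitable critical values.
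\end{enumerate}
\end{theorem}

A set of packing dimension less than one has Lebesgue measure zero. Hence any estimator can improve the constant of Theorem~\ref{th:up} only on a null set of values of $r$, in analogy with Le Cam's theorem on superefficiency. Under the condition in (ii), on a prescribed set of packing dimension $s$ the constant can be multiplied by $s^{r/(2r+1)}$ with no loss elsewhere, and no smaller number can replace $s$ throughout the set.

Threshold rules are usually compared by their mean squared error. This criterion leads to a different price. Put
\[
\mathcal M_n(\widetilde\gamma_n;r)=\sup_{\theta\in\Theta}\ \sup_{F\in\cF(r,\theta)}
\frac{\Ep_F(\widetilde\gamma_n/\gamma_1-1)^2}{\psi_n\bigl(\frac{2\log n}{2r+1};r,\theta\bigr)^2}.
\]

\begin{theorem}[Mean squared error]\label{th:mse}
For every $r>0$, $\mathcal M_n(\widehat\gamma_n^{\,\mathrm{ms}};r)\to1$. If a sequence of estimators satisfies $\limsup_n\mathcal M_n(\widetilde\gamma_n;r)<\infty$ for every $r>0$, then
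\[
\liminf_{n\to\infty}\mathcal M_n(\widetilde\gamma_n;r)\ge1\qquad\text{for every }r>0.
\]
\end{theorem}

In particular, the iterated-logarithm rate cannot be attained in mean square for all $r$. Among estimators that attain the mean-square rate for all $r$, none improves the constant at even one value of $r$.

\begin{remark}[Comparison with power weights]
Take $r=1$. Solving \eqref{knots} gives $s_0\approx0.123$, $s_1\approx0.835$ and $I_1\approx0.272$. For complete data with $c=L=1$, the optimal relative error in probability is thus about $1.94(\ell_n/n)^{1/3}$ over $\cF_S$ and $1.82(\ell_n/n)^{1/3}$ over $\cF_V$.

The limiting bias and variance found by \citet{NGM26} are those of the kernel $s^{\beta-1}$ on $(0,1]$. For this kernel, minimize over $k$ the worst-case bias plus $\sqrt{2\ell_n}$ standard deviations. The result exceeds the optimum by the following factors.
\begin{center}
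\begin{tabular}{lccc}\toprule
&$\beta=1$&$\beta=1.3$&$\beta=2$\\\midrule
$\cF_V$&1.04&1.10&1.26\\
$\cF_S$&1.40&1.58&2.01\\\bottomrule
\end{tabular}
\end{center}
These figures compare asymptotic error bounds and say nothing about finite samples. The optimal kernels are themselves built from powers: $\beta=1$ and $\beta=1+r$ in \eqref{gV}, together with $\beta=0$ in \eqref{gS}.
\end{remark}

\section{Extreme quantile estimation}\label{sec3}

Let $0<\nu_n\le1/n$, and let $q_n=q_n(F)$ be the quantile of $F$ with exceedance probability $\nu_n$. The relevant extrapolation length is
\begin{equation}\label{Delta}
\Delta_n=\Delta_n(r,\theta)=\log\frac1{\nu_n}-\frac{p\log n}{2r+1},
\qquad \frac{2r}{2r+1}\le\frac{\Delta_n}{\log(1/\nu_n)}\le1.
\end{equation}
Let $\widehat\Lambda_k=\sum_{i=k}^n\delta_{[i]}/i$ be the Nelson--Aalen estimator at the $k$th largest observation, and put $\widehat\Delta_k=\log(1/\nu_n)-\widehat\Lambda_k$. With the first critical value in \eqref{crit}, define the Weissman-type intervals
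\[
Q_k=\Bigl\{z_k+\widehat\Delta_k/a+e:\ a\in J_k,\ |e|\le\sqrt{(\log n)/k}\Bigr\}
\]
if $J_k\subset(0,\infty)$, and $Q_k=\mathbb R$ otherwise. Start from $0$ and project successively on the $Q_k$, from the largest $k\in\cK_n$ to the smallest. Call the result $\log\widehat q_n$. For any positive estimator $\widetilde q_n$, put
\[
R_n^q(\widetilde q_n;d)=\sup_{r\in\cR}\ \sup_{\theta\in\Theta}\ \sup_{F\in\cF(r,\theta)}
\Pp_F\bigl(|\log(\widetilde q_n/q_n)|>\gamma_1\Delta_n\psi_n(2d\ell_n)\bigr).
\]

\begin{theorem}[Sharp adaptive extrapolation]\label{th:q}
Let $0<\nu_n\le1/n$. If $d>1$, then $R_n^q(\widehat q_n;d)\to0$. If $d<1$, then $R_n^q(\widetilde q_n;d)\to1$ for every sequence of estimators.
\end{theorem}

No lower bound on $\nu_n$ is required.

\section{Conclusion}\label{sec4}

For Pareto tails with a power remainder and regularly varying censoring, the joint choice of threshold and weights has an asymptotically exact solution. The threshold determines the weights through \eqref{rk}, successive projection combines the thresholds, and no truncation is needed. Ignorance of $r$ costs $\xi=2\log\log n$ in probability and $\xi=2\log n/(2r+1)$ in mean square.

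The results are asymptotic, and we have not calibrated the grid or the critical values for moderate samples. Exact constants for slowly varying remainders, and for light-tailed or bounded censoring, are not addressed here.

\appendix
\section{Proofs of the main results}\label{app:proofs}

Write $\alpha=1/\gamma_1$, $\ell=\ell_n$, $h(u)=\bH(e^u)$ and
\[
\Lambda(u)=-\log\bF(e^u)=\alpha u-\log c+\Phi(u).
\]
Let $Y(u)=\#\{i:z_i\ge u\}$ and $N(u)=\#\{i:z_i\le u,\ \delta_{[i]}=1\}$. Under independent censoring, $M=N-\int Y\,d\Lambda$ is a square-integrable martingale with quadratic variation $N$ \citep{ABGK93}. For $k\in\cK_n$, with $g=g_{r(k)}$, put
\[
M_k=\int g(Y/k)\,dM,\qquad
B_k=\sum_{i=1}^kg(i/k)\,i\,\{\Phi(z_i)-\Phi(z_{i+1})\}.
\]
Since $Y=i$ on $(z_{i+1},z_i]$ and $0\le g\le2$,
\begin{equation}\label{decomp}
N_k=\alpha T_k+B_k+M_k,\qquad \Ep M_k^2=\Ep V_k\le4k.
\end{equation}
The letter $C$ denotes constants that do not depend on $n$.

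By compactness, it suffices to prove each upper bound along every sequence $F_n\in\cF(r_n,\theta_n)$ for which $(r_n,\theta_n)$ converges in $(0,\infty)\times\Theta$. We call this a \emph{convergent sequence of models} and drop the index $n$ from its parameters. Given $\xi_n\to\infty$ with $\xi_n=O(\log n)$, we put $t_n=t_n(\xi_n)$ and $a_n=\psi_n(\xi_n)$, and let $k_n$ be the point of $\cK_n$ nearest to $n\bH_\theta(t_n)$. By \eqref{balance} and \eqref{scales},
\begin{equation}\label{kn}
k_n\sim n\bH_\theta(t_n),\qquad p\,I_r\,k_na_n^2\sim\xi_n,\qquad r(k_n)-r\to0.
\end{equation}

\subsection{Proof of Theorem \ref{th:up}: Upper bound}\label{proof:up}

We first consider general critical values with
\begin{equation}\label{atoracle}
\lambda_{k_n}^2\le\{1+o(1)\}\xi_n,
\end{equation}
and write $\widehat\gamma$ for the resulting estimator. Work on the event $\Omega_n$ of Proposition~\ref{prop:bias}. That proposition, \eqref{decomp}, and the identity $b_r+I_r=\mu_r$ of Lemma~\ref{lem:kernel} give
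\begin{align}
\sup_{y\in J_{k_n}}|y-\alpha|
&\le\frac{|B_{k_n}|+\lambda_{k_n}\sqrt{V_{k_n}}+|M_{k_n}|}{T_{k_n}}
\le\{1+o(1)\}\alpha a_n+\frac{C|M_{k_n}|}{k_n},\label{inside}\\
\operatorname{dist}(\alpha,J_k)
&\le\{1+o(1)\}\alpha a_n+\frac{(|M_k|-\lambda_k\sqrt{V_k})_+}{T_k},\qquad k\le k_n.\label{meets}
\end{align}
The projection of a number $y$ on a closed interval $J$ lies between $y$ and any given point of $J$. Its distance from $\alpha$ is therefore at most
\begin{equation}\label{proj}
\max\{|y-\alpha|,\operatorname{dist}(\alpha,J)\}.
\end{equation}
After the step $k=k_n$, the current number lies in $J_{k_n}$, whatever happened at the larger ranks. Apply \eqref{proj} to all later steps, including the final projection on $[1/\log n,\log n]$, which contains $\alpha$ for large $n$. On $\Omega_n$ this yields
\begin{equation}\label{master}
\left|\frac{\gamma_1}{\widehat\gamma}-1\right|
\le\{1+o(1)\}a_n+\frac{C|M_{k_n}|}{k_n}
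+C\max_{k\le k_n}\frac{(|M_k|-\lambda_k\sqrt{V_k})_+}{T_k}.
\end{equation}
By \eqref{decomp} and \eqref{kn}, the middle term has second moment $O(1/k_n)=o(a_n^2)$.

Now suppose in addition that, for large $n$,
\begin{equation}\label{kraft}
\max_{k\in\cK_n}\lambda_k^2\le3\ell,\qquad\text{and}\qquad \ell^2\sum_{k\in\cK_n}e^{-\lambda_k^2/2}\longrightarrow0.
\end{equation}
By Lemma~\ref{lem:exp}(b) and Proposition~\ref{prop:bias}(a), the last term of \eqref{master} then vanishes with probability tending to one. Thus \eqref{atoracle} and \eqref{kraft} imply
\begin{equation}\label{general}
|\widehat\gamma/\gamma_1-1|\le\{1+o_{\Pp}(1)\}\psi_n(\xi_n).
\end{equation}

For $\lambda_k^2=2\ell+8\log\ell$, condition \eqref{atoracle} holds with $\xi_n=2\ell$, and the second expression in \eqref{kraft} is at most $1/\ell$. The theorem follows from \eqref{general} and \eqref{scales}.\qed

\subsection{Proof of Theorem \ref{th:low}: Matching lower bound}

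Call $(r,\theta,F)$, with $\theta=(\gamma_1,c,L)$, an \emph{inner triple} if $\theta$ is interior to $\Theta$, $F\in\cF(r,(\gamma_1,c,L'))$ for some $L'<L$, and $\Phi(u)=0$ for all large $u$. For $\theta$ interior to $\Theta$, the Pareto law $\bF(x)=\min(1,cx^{-1/\gamma_1})$ gives an inner triple for every $r$.

(i) Apply Lemma~\ref{lem:count} to a Pareto triple with $r_0$ interior to $\cR$. Take $d<d_1<1$, and let $E\subset\cR$ be a small interval around $r_0$. Then $\mathcal N(E,1/\log n)\ge(\log n)^{d_1}$ for all large $n$, and the conclusion follows.

(ii) Give the laws on $(0,\infty)$ the total variation metric. Let $\mathcal P$ be the closure of the set of inner triples with $r$ interior to $\cR$. This is a nonempty complete metric space. Continuity of $F$ and the inequalities defining $\cF$ pass to the limit, so $F\in\cF(r,\theta)$ for every triple in $\mathcal P$.

For $m\ge3$, let $O_m$ be the set of triples in $\mathcal P$ such that, for some $n\ge m$,
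\[
\Pp_F\bigl(|\widetilde\gamma_n/\gamma_1-1|>\psi_n(2(1-1/m)\ell_n;r,\theta)\bigr)>1-1/m.
\]
For fixed $n$, the function $\psi_n$ is continuous in $(r,\theta)$, and the law of the sample is continuous in $F$ for total variation. By Fatou's lemma the displayed probability is lower semicontinuous, so $O_m$ is open.

Lemma~\ref{lem:count}, applied with arbitrarily small intervals $E$ around $r_0$, shows that every inner triple with $r_0$ interior to $\cR$ is a limit of points of $O_m$. So $O_m$ is dense. By Baire's theorem, $\bigcap_mO_m$ is nonempty. Since $\psi_n(\xi)$ increases with $\xi$, any of its points has the required property.\qed

\subsection{Proof of Theorem \ref{th:dim}: All attainable prices}

(i) The set in question is the union over $m\ge3$ of
\[
E_m=\{r:R_n(\widetilde\gamma_n;r,d)\le1-1/m\text{ for all }n\ge m\}.
\]
Fix a Pareto law with $\theta$ interior to $\Theta$. Cover $(0,\infty)$ by countably many of the neighbourhoods $U$ that Proposition~\ref{prop:alt} attaches to it.

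Suppose that $\dimB(E_m\cap U)>d_1>d$. The ratio of consecutive terms of the sequence $1/\log n$ tends to one, so $\mathcal N(E_m\cap U,1/\log n)\ge(\log n)^{d_1}$ for infinitely many $n$. Lemma~\ref{lem:count} then gives $r_n\in E_m$ with $R_n(\widetilde\gamma_n;r_n,d)\to1$ along these $n$, contrary to the definition of $E_m$. Hence every set $E_m\cap U$ has upper box dimension at most $d$, which proves (i).

(ii) If $\pi$ is attainable, then $\{\pi\le s\}$ is contained in the set of part (i) for every $d>s$. This gives \eqref{dimcond}.

Conversely, assume \eqref{dimcond}. For each pair of rationals $0\le s<d$, cover $\{\pi\le s\}$ by countably many bounded subsets of $(0,\infty)$ whose upper box dimension is less than $d$. List all these sets, with their values of $d$, as $(D_m,d_m)_{m\ge1}$. Then $\dimB D_m<d_m$. Moreover, whenever $d>\pi(r)$, there is an $m$ with $r\in D_m$ and $d_m<d$. Put
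\[
\cK_{m,n}=\Bigl\{k\in\cK_n:\ \Bigl|\log k-\frac{2r}{2r+1}\log n\Bigr|\le\ell\ \text{ for some }r\in D_m\Bigr\}.
\]
An interval of values of $r$ of length $1/\log n$ contributes $O(\ell^2)$ ranks. Therefore $\#\cK_{m,n}\le C\ell^2\mathcal N(D_m,1/\log n)$, and we can choose $n_m\ge m$ such that
\[
\ell^3\,\#\cK_{m,n}\,(\log n)^{-d_m}\le2^{-m}\qquad\text{for }n\ge n_m.
\]
Let $\lambda_k^2$ be the smallest of $2\ell+8\log\ell$ and the numbers $2d_m\ell$ for which $n\ge n_m$ and $k\in\cK_{m,n}$. Then $\ell^2\sum_ke^{-\lambda_k^2/2}\le2/\ell$, so \eqref{kraft} holds.

Fix $r$ and $d>\pi(r)$. Choose $m$ as above and take $\xi_n=2d_m\ell$. By the assumption on $G$ and \eqref{balance}, $k_n$ is of exact order $n^{2r/(2r+1)}\ell^{1/(2r+1)}$, uniformly on $\Theta$. Thus $k_n\in\cK_{m,n}$ for large $n$, and \eqref{atoracle} holds. Since $d_m<d$, \eqref{general} and \eqref{scales} give $R_n(\widehat\gamma;r,d)\to0$.\qed

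\subsection{Proof of Theorem \ref{th:mse}: Mean squared error}

\emph{Upper bound.} Take $\xi_n=2\log n/(2r+1)$ and $\lambda_k^2=2\log(n/k)$. Condition \eqref{atoracle} follows from \eqref{scales}, so \eqref{master} holds on $\Omega_n$.

Let $\Omega_n'$ be the part of $\Omega_n$ on which $|M_k|\le\sqrt{V_k}\log n$ for all $k\le k_n$ in $\cK_n$. By Lemma~\ref{lem:exp}(b), its complement has probability $o(n^{-2})$. The estimator is at most $\log n$, so this complement contributes $o(a_n^2)$ to the mean squared error.

On $\Omega_n'$, Proposition~\ref{prop:bias}(a) gives $|M_k|/T_k\le2(\log n)^7k^{-1/2}$, which tends to zero uniformly. The right side of \eqref{master} is then $o(1)$, so $|\widehat\gamma/\gamma_1-1|\sim|\gamma_1/\widehat\gamma-1|$. By Lemma~\ref{lem:exp}(b), the second moment on $\Omega_n'$ of the last term of \eqref{master} is at most
\[
C\sum_{k\in\cK_n}\frac{(\log n)^{14}}{k}\,\ell^2\Bigl(\frac kn\Bigr)^{1-2/\ell}=n^{-1+o(1)}=o(a_n^2).
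\]
Minkowski's inequality now gives $\limsup_n\mathcal M_n(\widehat\gamma_n^{\,\mathrm{ms}};r)\le1$.

\emph{Lower bound.} Let $F_0$ be a Pareto law with parameter $\theta_0=(1/\alpha_0,c_0,L)$ interior to $\Theta$. It belongs to $\cF(r',\theta_0)$ for every $r'$. Letting $r'$ grow, the hypothesis and \eqref{scales} give
\[
\Ep_0(\alpha_0\widetilde\gamma_n-1)^2\le n^{-1+o(1)}.
\]
Fix $r$ and $d<1$. Apply Proposition~\ref{prop:alt} with $r_0=r$, $\xi_n=2d\log n/(2r+1)$ and $(1+2\zeta)d<1$. Let $S_r$ be the event \eqref{success}. By \eqref{shell} and Markov's inequality,
\[
\Pp_0(S_r)\le Ca_r^{-2}n^{-1+o(1)}=n^{-1/(2r+1)+o(1)}.
\]
Part (c) of the proposition gives $\Pp_{n,r}(S_r)\to0$. By \eqref{scales}, $\liminf_n\mathcal M_n(\widetilde\gamma_n;r)\ge d^{2r/(2r+1)}$. Let $d\uparrow1$. This lower bound applies in particular to $\widehat\gamma_n^{\,\mathrm{ms}}$, which completes the proof.\qed

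\subsection{Proof of Theorem \ref{th:q}: Extreme quantile estimation}

The lower bound follows from Lemma~\ref{lem:count} exactly as Theorem~\ref{th:low}(i) did.

For the upper bound, take $\xi_n=2\ell$. We have
\[
\widehat\Lambda_k-\Lambda(z_k)=\int\ind_{\{Y\ge k\}}Y^{-1}dM,\qquad \int\ind_{\{Y\ge k\}}Y^{-2}dN\le\frac2k.
\]
Lemma~\ref{lem:exp}(a), with $\eta=1$ and $f=\pm\sqrt k\,\ind_{\{Y\ge k\}}/Y$, gives
\[
\Pp\bigl(\sqrt k\,|\widehat\Lambda_k-\Lambda(z_k)|>y\bigr)\le2e^{2-y}.
\]
With probability tending to one, therefore, $\gamma_1|\widehat\Lambda_k-\Lambda(z_k)|\le\sqrt{(\log n)/k}$ for all $k\in\cK_n$. The equation $\Lambda(\log q_n)=\log(1/\nu_n)$ can be rewritten as
\[
\log q_n=z_k+\gamma_1\widehat\Delta_k+\gamma_1\{\widehat\Lambda_k-\Lambda(z_k)\}+\gamma_1\{\Phi(z_k)-\Phi(\log q_n)\}.
\]
On $\Omega_n$ and for $k\le k_n$, both $z_k$ and $\log q_n$ are at least $z_{k_n}=\log t_n+o(1)$. The last term is thus $O(a_n)$. Since $\widehat\Lambda_k\le\log n$, we also have $0\le\widehat\Delta_k\le\widehat\Delta_{k_n}$, and $\widehat\Delta_{k_n}/\Delta_n\to1$ in probability by \eqref{scales}.

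Now use \eqref{inside} and \eqref{meets}, in which $(|M_k|-\lambda_k\sqrt{V_k})_+$ vanishes for all $k\le k_n$ with probability tending to one. Uniformly in $k\le k_n$, the interval $Q_k$ contains a point within $\{1+o_\Pp(1)\}\gamma_1\Delta_na_n$ of $\log q_n$. Every point of $Q_{k_n}$ satisfies the same bound, because $\sqrt{(\log n)/k_n}=o(\Delta_na_n)$. The projection inequality \eqref{proj}, with $\log q_n$ in place of $\alpha$, and \eqref{scales} finish the proof.\qed

\section{Auxiliary results}\label{app:aux}

Put $w_r(s)=sg_r(s)$ and $\phi_r(s)=\int_0^s\{1-g_r(v)\}\,dv/v$. Define the bias constants
\[
b_r=\frac1r\int_0^1s^r|w_r'(s)|\,ds\quad\text{for }\cF_S,\qquad
b_r=\int_0^1s^rg_r(s)\,ds\quad\text{for }\cF_V.
\]

\begin{lemma}[The optimal kernels]\label{lem:kernel}
The system \eqref{knots} has a unique positive solution. It satisfies $s_0<s_1<1$ and is continuous in $r$. For both kernels:
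\begin{enumerate}
\item[(a)] $g_r$ and $w_r$ are continuous and unimodal, $0\le g_r\le2$, $0\le w_r\le1$, $|w_r'|\le2+r$, and $g_r\ge1/2$ on $[0,e^{-3-2/r}]$;
\item[(b)] $|\phi_r(s)|\le s^r/r$ for all $s>0$, and the kernel \eqref{gV} also satisfies $|1-g_r(s)|\le\min(1,s^r)$;
\item[(c)] $b_r+I_r=\mu_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For \eqref{gV}, parts (a) and (b) are immediate, and (c) follows from $s^r+g_r(s)=1$ on $[0,1]$.

Consider \eqref{gS}. The concave function $s(1-s^r)$ attains its maximum $\kappa_*$ at $s_*=(1+r)^{-1/r}\ge1/e$. For $0<\kappa\le\kappa_*$, the first two equations in \eqref{knots} define $s_0>0$ and $s_1\in[s_*,1)$, with $s_0<s_1$. Define $g$, $w$ and $\phi$ from these values. Then $\phi(s)=-s^r/r$ on $[0,s_0]$, and on $[s_0,s_1]$
\begin{equation}\label{obst}
s^2(\phi+s^r/r)'=s(1+s^r)-\kappa\ge0,\qquad s^2(\phi-s^r/r)'=s(1-s^r)-\kappa.
\end{equation}
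Set
\[
e(\kappa)=\phi(s_1)-\frac{s_1^r}{r}
=\log\frac{s_1}{s_0}-\kappa\Bigl(\frac1{s_0}-\frac1{s_1}\Bigr)-\frac{s_0^r+s_1^r}{r}.
\]
Since $\kappa/s_0-\kappa/s_1=s_0^r+s_1^r$, the remaining equation in \eqref{knots} is $e(\kappa)=0$. The partial derivatives of the last expression in $s_0$ and $s_1$ vanish, so $e'(\kappa)=1/s_1-1/s_0<0$. Also $e(0+)=\infty$, while $e(\kappa_*)\le-2s_0^r/r<0$ by \eqref{obst}. Thus there is a unique root in $(0,\kappa_*)$, and it is continuous in $r$ by the implicit function theorem.

At this root, $w$ increases on $[0,s_0]$, is constant on $[s_0,s_1]$ and decreases on $[s_1,1]$. Equation \eqref{knots} gives $s_0\ge s_1e^{-2-2/r}\ge e^{-3-2/r}$. Part (a) follows.

By \eqref{obst}, $\phi\ge-s^r/r$ on $[s_0,s_1]$. On the same interval, $\phi-s^r/r$ starts below zero, decreases, and then increases to $0$, so it is nonpositive. Finally, $\phi=s^r/r$ on $[s_1,1]$, and $\phi=1/r+\log s\le s^r/r$ for $s\ge1$. This proves (b).

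We have $\phi=-s^r/r$ where $w$ increases and $\phi=s^r/r$ where $w$ decreases. Integration by parts therefore gives
\[
\mu_r-I_r=\int_0^1w\phi'\,ds=-\int_0^1\phi w'\,ds=b_r.\qedhere
\]
\end{proof}

\begin{lemma}[Self-normalized bound]\label{lem:exp}
\leavevmode
\begin{enumerate}
\item[(a)] If $0<\eta\le1$ and $f$ is predictable with $|f|\le\eta/2$, then
\[
\Ep\exp\Bigl\{\int f\,dM-\frac{1+\eta}2\int f^2dN\Bigr\}\le1.
\]
\item[(b)] For large $n$, all $k\in\cK_n$ and all $0<\lambda\le\log n$,
\[
\Pp\bigl(|M_k|>\lambda\sqrt{V_k},\ V_k\ge k(\log n)^{-6}\bigr)\le C\ell^2\exp\{-(1-2/\ell)\lambda^2/2\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The stochastic exponential $\exp\{\int\log(1+f)\,dN-\int fY\,d\Lambda\}$ is a nonnegative local martingale that starts at one, so its mean is at most one. Part (a) follows because $\log(1+x)\ge x-(1+\eta)x^2/2$ for $|x|\le\eta/2$.

For (b), take $\eta=1/\ell$. On the event considered, $\lambda/\sqrt{V_k}$ lies between $\lambda/(2\sqrt k)$ and $\lambda(\log n)^3/\sqrt k$. A fixed geometric grid of $O(\ell^2)$ points therefore contains some $\vartheta=x\lambda/\sqrt{V_k}$ with $1-\eta\le x\le1$. For this point,
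\[
\vartheta|M_k|-\frac{1+\eta}2\vartheta^2V_k
\ge\frac{\lambda^2}2\{1-(1-x)^2-\eta x^2\}\ge(1-2\eta)\frac{\lambda^2}2.
\]
Since $k\ge n^{1/\ell}$, all grid points satisfy $2\vartheta\le\eta/2$ for large $n$. Apply (a) to $f=\pm\vartheta g(Y/k)$, then Markov's inequality and a union bound over the grid.
\end{proof}

\begin{proposition}[Bias and variance at all smaller ranks]\label{prop:bias}
Along a convergent sequence of models, there are events $\Omega_n$ with $\Pp(\Omega_n^c)=o(n^{-2})$ on which $z_{k_n}=\log t_n+o(1)$ and the following hold for large $n$. Here $k$ ranges over $\cK_n$ and the $o(1)$ terms are deterministic.
\begin{enumerate}
\item[(a)] $\min(T_k,V_k)\ge k(\log n)^{-6}$ for all $k\le k_n$, and $T_{k_n}\ge k_n/C$.
\item[(b)] $\max_{k\le k_n}|B_k|/T_k\le\{b_r/\mu_r+o(1)\}\alpha a_n$.
\item[(c)] $\sqrt{\xi_nV_{k_n}}/T_{k_n}\le\{I_r/\mu_r+o(1)\}\alpha a_n$.
\end{enumerate}
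\end{proposition}

\begin{proof}
\emph{Order statistics.} Potter's bounds for $\bG$ \citep[Appendix B]{dHF06} and \eqref{model} give
\begin{equation}\label{potter}
\log\frac{h(u)}{h(v)}=\frac{v-u}{\gamma}+o(1+|v-u|)\qquad\text{as }\min(u,v)\to\infty,
\end{equation}
uniformly along the sequence of models. Given $Z>t$, the variables $X/t$ and $C/t$ are independent and converge in law, as $t\to\infty$, to Pareto variables with extreme-value indices $\gamma_1$ and $\gamma_2$. The second limit is $+\infty$ if $\gamma_2=\infty$. Hence $p(u)=\Pp(\delta=1\mid\log Z>u)$ satisfies $p(u)-p\to0$, again uniformly.

The variables $h(z_i)$ are uniform order statistics. Given $z_{i+1}$, the count $U_i=\sum_{j\le i}\delta_{[j]}$ is binomial with parameters $i$ and $p(z_{i+1})$. Let $\Omega_n$ be the event that
\[
|nh(z_i)/i-1|\le(\log n)^{-1/2},\qquad |U_i/i-p(z_{i+1})|\le(\log n)^{-1/2}
\]
for all $(\log n)^3\le i\le k_n+1$. Chernoff's binomial bounds give $\Pp(\Omega_n^c)\le Cn\exp\{-(\log n)^2/C\}$. On $\Omega_n$, we have $z_{k_n+1}\to\infty$. By \eqref{potter} and \eqref{kn}, uniformly for $(\log n)^3\le i\le j\le k_n$,
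\begin{equation}\label{spacing}
z_i-z_j=\gamma\log(j/i)+o\{1+\log(j/i)\},\qquad z_{k_n}=\log t_n+o(1),\qquad U_i=\{p+o(1)\}i.
\end{equation}
In particular, uniformly in $k\le k_n$,
\begin{equation}\label{power}
\max_{1\le i\le k}\bigl|e^{-\rho(z_i-z_k)}-(i/k)^r\bigr|\longrightarrow0.
\end{equation}
Indeed, \eqref{spacing} handles $i\ge\varepsilon k$, and for smaller $i$ both terms are at most $\varepsilon^r+o(1)$ by monotonicity.

\emph{Rough bounds.} Put $i_0=\lfloor e^{-3-2/r(k)}k\rfloor$. Since $r(k)\ge1/(2\ell)$, we have $i_0\ge k(\log n)^{-5}$ for large $n$. Lemma~\ref{lem:kernel}(a) gives $V_k\ge U_{i_0}/4$ and $T_k\ge(i_0/4)(z_{\lceil i_0/2\rceil}-z_{i_0})$. By \eqref{spacing},
\begin{equation}\label{rough}
\min(T_k,V_k)\ge C^{-1}e^{-2/r(k)}k.
\end{equation}
This proves (a).

Write $w=w_{r(k)}$. As $w(0)=w(1)=0$, summation by parts gives
\begin{equation}\label{abel}
\frac{B_k}k=\sum_{i=1}^{k-1}w(i/k)\{\Phi(z_i)-\Phi(z_{i+1})\}
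=\sum_{i=1}^k\{w(i/k)-w((i-1)/k)\}\Phi(z_i).
\end{equation}
The total variation of $w$ is at most $2$, so $|B_k|\le2kLe^{-\rho z_k}$.

For $k\le\sqrt{k_n}$, this bound, (a) and \eqref{spacing} give
\[
|B_k|/T_k\le C(\log n)^6k_n^{-r/3}a_n=o(a_n).
\]
For $\sqrt{k_n}\le k\le\varepsilon k_n$, the exponent $r(k)$ is bounded away from zero. Then \eqref{rough} and \eqref{spacing} give $|B_k|/T_k\le C\varepsilon^ra_n$ for large $n$, with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so small that this is below the bound in (b).

\emph{Sharp bounds.} Let $\varepsilon k_n\le k\le k_n$. Then $r(k)-r\to0$ uniformly. By Lemma~\ref{lem:kernel}, $w-w_r\to0$ uniformly and $w'-w_r'\to0$ in $L^1[0,1]$. By \eqref{spacing}, the measure with mass $z_i-z_{i+1}$ at $i/k$ converges to $\gamma\,ds/s$ on compact subintervals of $(0,1)$. Since $w\ge0$,
\begin{equation}\label{Tsharp}
T_k/k=\sum_{i<k}w(i/k)(z_i-z_{i+1})\ge\gamma\mu_r-o(1).
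\end{equation}
For $\cF_S$, insert $|\Phi(z_i)|\le Le^{-\rho z_i}$ and \eqref{power} in the second sum of \eqref{abel}. For $\cF_V$, bound each increment in the first sum by $L(e^{-\rho z_{i+1}}-e^{-\rho z_i})$, and use \eqref{power}, the bounded variation of $w$, and $\int_0^1w_r\,d(s^r)=rb_r$. In both cases,
\[
|B_k|/k\le\{rb_r+o(1)\}Le^{-\rho z_k}\le\{b_r+o(1)\}\gamma\,\alpha a_n.
\]
The last step uses $z_k\ge\log t_n+o(1)$ and $rLt_n^{-\rho}=\gamma\alpha a_n$. With \eqref{Tsharp}, this proves (b).

Finally, $\max_{i\le k_n}|U_i-pi|=o(k_n)$, and $g^2$ has bounded variation. Summation by parts gives $V_{k_n}\sim pI_rk_n$. By \eqref{kn}, $\sqrt{\xi_nV_{k_n}}\sim pI_rk_na_n$. Part (c) follows from \eqref{Tsharp} and $p/\gamma=\alpha$.
\end{proof}

\begin{proposition}[Least favourable tails]\label{prop:alt}
Let $(r_0,\theta_0,F_0)$ be an inner triple, with $\theta_0=(1/\alpha_0,c_0,L)$. There is a compact neighbourhood $U\subset(0,\infty)$ of $r_0$ with the following property. Let $\zeta>0$, and let $\xi_n\to\infty$ with $\xi_n=O(\log n)$. Then there is $\eta>0$ such that, for large $n$ and each $r\in U$, there are a number $a_r>0$ and an inner triple $(r,\theta_{n,r},F_{n,r})$ satisfying the following, uniformly in $r$.
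\begin{enumerate}
\item[(a)] The extreme-value index of $F_{n,r}$ is $1/\{\alpha_0(1+a_r)\}$. Moreover, $\theta_{n,r}\to\theta_0$ and $F_{n,r}\to F_0$ in total variation.
\item[(b)] $\psi_n(\xi_n;r,\theta_{n,r})\le(1-\eta)a_r$ and $a_r=n^{-r/(2r+1)+o(1)}$.
\item[(c)] The laws $\Pp_{n,r}$ and $\Pp_0$ of the sample under $F_{n,r}$ and $F_0$ satisfy, for every event $S$,
\[
\Pp_{n,r}(S)\le e^{(1+2\zeta)\xi_n/2}\,\Pp_0(S)+C/\xi_n.
\]
\item[(d)] For every $C_1$ there is $C_2$ such that $|\log(a_r/a_{r'})|\le C_1$ implies $|r-r'|\le C_2/\log n$.
\item[(e)] If $\nu_n\le1/n$, then $\alpha_0\log\{q_n(F_0)/q_n(F_{n,r})\}\sim a_r\Delta_n(r,\theta_0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof, $\gamma$, $p$, $\rho=r/\gamma$ and $A$ are computed from $(r,\theta_0)$. The subscript $0$ on $\Lambda$, $\Phi$ and $h$ refers to $F_0$. Let $\Phi_0$ vanish on $[u_1,\infty)$, where $u_1\ge u_0$. Choose $U$ so small that $F_0\in\cF(r,(1/\alpha_0,c_0,L''))$ for all $r\in U$ and some $L''<L$. This is possible because only the bounded interval $[u_0,u_1]$ matters.

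\emph{Construction.} Choose $\eta\in(0,1)$ with $(1+\zeta)^{-r/(2r+1)}<(1-\eta)^2$ on $U$. Let $\widetilde g$ equal $1$ on $[0,\varepsilon]$ and $g_r$ elsewhere, and put $\widetilde\phi(s)=\int_0^s\{1-\widetilde g(x)\}\,dx/x$. This function vanishes on $[0,\varepsilon]$ and equals $\phi_r(s)-\phi_r(\varepsilon)$ afterwards. For a small fixed $\varepsilon$ and all $r\in U$,
\begin{equation}\label{trunc}
|\widetilde\phi(s)|\le(1+\eta)s^r/r\quad(s>0),\qquad \int_0^1\widetilde g^{\,2}\le(1+\eta)I_r.
\end{equation}
Indeed, $|\widetilde\phi|\le|\phi_r|$ everywhere for \eqref{gV}, and on $[0,s_0]$ for \eqref{gS}. For $s\ge s_0$, the bound of Lemma~\ref{lem:kernel}(b) increases by at most the factor $1+(\varepsilon/s_0)^r$.

Put
\[
v=v_r=\log t_n((1+\zeta)\xi_n),\qquad a=a_r=(1-\eta)A(e^v),\qquad s(u)=e^{-(u-v)/\gamma}.
\]
For large $n$ we have $v>u_1$. Define $F_{n,r}$ by
\[
d\Lambda=(1+f)\,d\Lambda_0,\qquad f(u)=a\,\widetilde g(s(u)).
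\]
This law agrees with $F_0$ below $e^v$. It has the form \eqref{model} with $1/\gamma_1=\alpha_0(1+a)$ and
\begin{equation}\label{newPhi}
\log(c/c_0)=\alpha_0av+pa\widetilde\phi(1),\qquad \Phi(u)=\Phi_0(u)+pa\,\widetilde\phi(s(u)).
\end{equation}
Let $\theta_{n,r}=(\gamma_1,c,L)$. Then $\theta_{n,r}-\theta_0=O(a\log n)$, and (a) follows from \eqref{scales}.

\emph{Membership of the class.} On $[u_0,u_1]$, the term added to $\Phi_0$ and its derivative are $O(a\log n)=o(1)$. They are absorbed by the gap between $L''$ and $L$. On $[u_1,\infty)$, \eqref{trunc} gives $|\Phi(u)|\le(1-\eta^2)Le^{-\rho u}$. For $\cF_V$ we also have there
\[
|\Phi'(u)|=\alpha_0a|1-\widetilde g(s(u))|\le\alpha_0a\,s(u)^r=(1-\eta)\rho Le^{-\rho u}.
\]
The exponent belonging to $(r,\theta_{n,r})$ is $\rho+r\alpha_0a$. Since $\Phi$ vanishes beyond $v+\gamma\log(1/\varepsilon)=O(\log n)$, this change of exponent alters the required bounds only by a factor $1+o(1)$. Thus $(r,\theta_{n,r},F_{n,r})$ is an inner triple.

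Likewise, replacing $\theta_0$ by $\theta_{n,r}$ changes $A(t)$ and the left side of \eqref{balance} by a factor $1+o(1)$ when $\log t=O(\log n)$. Hence
\[
\psi_n(\xi_n;r,\theta_{n,r})\sim\psi_n(\xi_n;r,\theta_0)\sim(1+\zeta)^{-r/(2r+1)}A(e^v),
\]
and (b) follows from the choice of $\eta$.

\emph{Likelihood ratio.} One observation, with $z=\log Z$, has log-likelihood ratio
\[
W=\delta\log\{1+f(z)\}-\int_{-\infty}^zf\,d\Lambda_0.
\]
Since $f\ge0$, we have $h\le h_0$ and $(1+f)\log(1+f)-f\le f^2/2$. For $u\ge v$, we have $h_0(u)\le h_0(v)e^{-\alpha_0(u-v)}$. Dominated convergence, \eqref{potter}, \eqref{trunc} and \eqref{balance} give, for large $n$,
\begin{align*}
n\Ep_{n,r}W&=n\int h\,\{(1+f)\log(1+f)-f\}\,d\Lambda_0\\
&\le\{1+o(1)\}\tfrac12\,n\,p\,h_0(v)\,a^2\int_0^1\widetilde g^{\,2}
\ \le\ (1+\zeta)\xi_n/2.
\end{align*}
Also $|W|\le2a\{1+\alpha_0(z-v)\}\ind_{\{z>v\}}$, so $n\Ep_{n,r}W^2\le Cna^2h_0(v)\le C\xi_n$. By Chebyshev's inequality, the log-likelihood ratio of the sample exceeds $(1+2\zeta)\xi_n/2$ with $\Pp_{n,r}$-probability at most $C/\xi_n$. This proves (c).

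\emph{Separation.} Suppose that $\log(a_r/a_{r'})$ is bounded. By \eqref{balance}, $\log\{h_0(v_r)/h_0(v_{r'})\}$ is bounded. Since $e^{\alpha_0u}h_0(u)$ is nonincreasing for $u\ge u_1$, the difference $v_r-v_{r'}$ is bounded. By the definition of $A$, so is $rv_r-r'v_{r'}$. Hence $(r-r')v_r$ is bounded, and (d) follows from \eqref{scales}.

\emph{Quantiles.} Put $y=\log(1/\nu_n)-\Lambda_0(v)$. Then $y\sim\Delta_n(r,\theta_0)\to\infty$ by \eqref{scales}. We have $\log q_n(F_0)=v+y/\alpha_0$. By \eqref{newPhi}, $\Phi=O(a)$ on $[v,\infty)$, so
\[
\log q_n(F_{n,r})=v+\frac{y+O(a)}{\alpha_0(1+a)}.
\]
Subtraction gives (e).
\end{proof}

In the setting of Proposition~\ref{prop:alt}, the event that an estimator succeeds under $F_{n,r}$ is
\begin{equation}\label{success}
S_r=\bigl\{|\alpha_0(1+a_r)\widetilde\gamma_n-1|\le\psi_n(\xi_n;r,\theta_{n,r})\bigr\}.
\end{equation}
By part (b),
\begin{equation}\label{shell}
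S_r\subset\{\eta a_r/2\le1-\alpha_0\widetilde\gamma_n\le2a_r\}.
\end{equation}
For a quantile estimator, let $S_r$ instead be the event $|\log\{\widetilde q_n/q_n(F_{n,r})\}|\le\gamma_1\Delta_n\psi_n(\xi_n)$, with the right side evaluated at $(r,\theta_{n,r})$. By parts (b) and (e) and \eqref{Delta}, for large $n$,
\begin{equation}\label{shellq}
S_r\subset\left\{\frac{a_r}{C}\le\frac{\log\{q_n(F_0)/\widetilde q_n\}}{\log(1/\nu_n)}\le Ca_r\right\}.
\end{equation}

\begin{lemma}[Counting the distinguishable exponents]\label{lem:count}
Let $(r_0,\theta_0,F_0)$ and $U$ be as in Proposition~\ref{prop:alt}. Let $0<d<d_1$, $\xi_n=2d\ell$ and $(1+2\zeta)d<d_1$. Suppose that $E\subset U$ satisfies $\mathcal N(E,1/\log n)\ge(\log n)^{d_1}$ along an infinite set of integers $n$. Then, for every sequence of index or quantile estimators, there are $r_n\in E$ such that $\Pp_{n,r_n}(S_{r_n})\to0$ along this set.
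\end{lemma}

\begin{proof}
By \eqref{shell} or \eqref{shellq}, and Proposition~\ref{prop:alt}(d), there is $C_2$ such that $S_r$ and $S_{r'}$ are disjoint whenever $|r-r'|>C_2/\log n$. A maximal subset of $E$ with this separation has at least $(\log n)^{d_1}/C$ points. One of them, say $r_n$, therefore satisfies $\Pp_0(S_{r_n})\le C(\log n)^{-d_1}$. Proposition~\ref{prop:alt}(c) gives
\[
\Pp_{n,r_n}(S_{r_n})\le C(\log n)^{(1+2\zeta)d-d_1}+C/\ell\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
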